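# Probabilistic Parameter Optimization at the Minimax Rate: The Costs of Parameters and Metrics Add

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender with several business goals can benefit from randomizing over its strategic parameters. Finding the best distribution means maximizing a concave function of $d$ expected metrics over mixtures of $K$ candidates, using $T$ noisy queries. Ding et al. gave an $O(1/\sqrt T)$ bound for this task, with a constant that depends on the size of the rewards and of their gradient estimates. We determine the minimax rate up to universal constants. For a $G$-Lipschitz, $L$-smooth objective, $\sigma$-sub-Gaussian noise and every $T\ge 8K$, it is

$$
G\sigma\sqrt{\frac KT}+\min\left\{G\sigma\sqrt{\frac dT},\ \frac{L\sigma^2d}{T}\right\}.
$$

The rate has no logarithmic factor and needs no bound on the mean rewards. It replaces the product $Kd$ in the standard bound for bandits with concave rewards by a sum. We also obtain the sharp rate for arbitrary unequal noise levels. The algorithm reads stored samples through random signs, which allows it to take arbitrarily many optimization steps on a fixed query budget.

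## 1 Introduction

Consider a platform that has $K$ candidate settings for its ranking formula and monitors $d$ metrics. Trying a setting on live traffic returns a noisy measurement of all $d$ metrics for that setting alone. Ding et al. [1] observed that a distribution $p$ over settings can outperform every single setting. They posed the problem of maximizing $f(\mu p)$, where $f$ is a known concave objective and $\mu\in\mathbb R^{d\times K}$ holds the unknown expected metrics.

Their main theorem bounds the expected optimality gap of their algorithm, PASTO, by

$$
\frac1{\sqrt T}\left(\ln K+4e\widehat G^2+\frac{32(G^2+G_U^2L^2)G_U^2}{\widehat G}\right).\tag{1}
$$

Here $G$ and $L$ are the Lipschitz and smoothness constants of $f$, and $G_U\ge\|\mu\|_F$. The constant $\widehat G$ is an assumed uniform bound on importance-weighted gradient estimates. Even for linear $f$, it grows linearly in $K$ when rewards are of order one, and it is infinite under Gaussian noise. Thus (1) leaves open how many queries the task requires.

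Two obstacles stand in the way of a sharp answer. Estimating every column of $\mu$ to Euclidean accuracy $\epsilon$ costs order $Kd/\epsilon^2$ queries. Bandit gradient methods avoid this estimation, but their variance depends on the size of the rewards, which can be of order $\sqrt d$ or larger. We remove both obstacles by separating the number of optimization steps from the number of queries.

Our contributions are the following.

- We give an algorithm whose gap depends only on the noise and on the regularity of $f$. It needs neither $G_U$ nor $\widehat G$, and it covers nonsmooth objectives (Theorem 1).
- We prove a matching lower bound for every profile of noise levels and every smoothness constant (Theorem 2).
- As a by-product, we bound the cumulative regret of [1] for fixed means, within one logarithmic factor of optimal (Theorem 3).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 develops the algorithm, and Section 5 states the guarantees. All proofs are in the appendices.

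## 2 Related Work

The closest model is bandits with concave rewards, due to Agrawal and Devanur [2]. For observations in $[0,1]^d$ and a Euclidean Lipschitz constant $G$, their bound is $O\big(G\sqrt{Kd\ln(KdT/\delta)/T}\big)$ with probability $1-\delta$. They evaluate $f$ at the average observed reward, and they also treat other norms and convex constraints. Berthet and Perchet [3] analyze a Frank–Wolfe method given confidence intervals for the gradient coordinates, and note a $\sqrt{K/T}$ lower bound. Do et al. [4] use Frank–Wolfe steps and Moreau smoothing to reduce concave rewards to scalar regret. We use the same outer scheme. Pairing an adversarial bandit learner with a dual learner is also established [5]. The bounds in [2, 4, 5] scale with the range of the rewards, while ours scale with the noise alone.

For one metric, Zhou and Tian [6] show that the sum of the variance proxies governs approximate best-arm identification. The first term of our rate extends this dependence to concave objectives. The second has the form found in functional estimation by Nemirovski and by Koltchinskii and Zhilova [7]; see also [8] on testing convex hypotheses. Our lower bound realizes it with a concave objective, using a random construction in the spirit of soft covering [9].

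Adding noise to make data reusable comes from adaptive data analysis [10, 11, 12]. In particular, Russo and Zou [11] control bias through information usage, and Feldman and Steinke [12] calibrate noise to variance. Lemma 4 belongs to this line of ideas. Sample reuse in finite-sum optimization is studied in [13]. We also borrow the square-root regularizer of [14, 15] and the table of control variates from SAGA [16]. To our knowledge, the resulting minimax characterization is new.

## 3 Why Estimating Every Parameter Is Wasteful

### 3.1 The Optimization Problem

We call the $K\ge2$ candidate parameters *arms*. Querying arm $k$ returns an independent draw $X\in\mathbb R^d$ from a fixed distribution with mean $\mu_k$, the $k$-th column of $\mu$. An algorithm makes at most $T$ adaptive queries and returns a point $\bar p$ of the probability simplex $\bar S\subset\mathbb R^K$. As in [1], its error is the expectation of

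$$
\operatorname{gap}(\bar p)=\max_{p\in\bar S}f(\mu p)-f(\mu\bar p).
$$

All vector norms are Euclidean. The letters $c,C$ denote positive universal constants.

### 3.2 An Illustrating Example

Let the means lie in $[0,1]^d$, let the noise be $\mathcal N(0,I_d)$, and let $f$ be 1-Lipschitz. A conventional A/B test gives $T/K$ queries to each arm, so each column has estimation error about $\sqrt{Kd/T}$. Better post-processing cannot in general avoid this loss. For large $d$, Appendix C shows that every rule based on an equal split has worst-case gap at least $c\sqrt{Kd/T}$ over unrestricted means.

Theorem 1 instead gives a gap of order $\sqrt{(K+d)/T}$, whatever the means. For $L$-smooth $f$, accuracy $\epsilon\le1$ takes

$$
O\left(\frac K{\epsilon^2}+\min\left\{\frac d{\epsilon^2},\frac{Ld}{\epsilon}\right\}\right)
$$

queries. This improves on $Kd/\epsilon^2$ by a factor of order at least $\min\{K,d\}$.

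## 4 How to Optimize with Reusable Samples

Let $\sigma_k$ be the directional noise level of arm $k$, and let $\tau^2$ bound the expected squared norm of the noise. These are defined in Assumption 1. Write

$$
V=\sum_k\sigma_k^2,\qquad \sigma=\max_k\sigma_k,\qquad N=\lfloor T/8\rfloor .
$$

The algorithm takes $M$ internal steps, where $M$ can be much larger than $T$. At step $t$ it holds a mixture $p_t$ and a gradient $\theta_t$ of the objective. It needs estimates of $\mu^\top\theta_t$ and $\mu p_t$.

### 4.1 Random Signs Make a Batch Reusable

For $A>0$, let $\mathsf R(x,A)$ be a freshly drawn random element of $\{-A,A\}$ whose mean is $x$ clipped to $[-A,A]$. Each arm has a current batch of observations, with average $H_{t,k}$. The batch is read only through

$$
g_{t,k}=\mathsf R\big(\langle\theta_t,H_{t,k}\rangle,A_{t,k}\big),\qquad A_{t,k}=5G\sigma_k\sqrt{\frac{M}{Np_{t,k}}}.\tag{2}
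$$

Each reading adds $p_{t,k}/M$ to the batch's *load*, which starts at zero. A batch of size $n$ is retired once its load reaches $n/N$. The successive batches of arm $k$ have sizes

$$
n_k,\ 2n_k,\ 4n_k,\ldots,\qquad n_k=\lceil N\sigma_k^2/V\rceil .
$$

The signs may reveal a great deal about $\mu_k$. We will show that they reveal too little about the batch's noise for later gradients to align with it.

### 4.2 Occasional Queries Track the Metrics

A separate table $U\in\mathbb R^{d\times K}$ stores one observation per arm. Let $c_t$ be a coin with success probability $\rho=N/M$. If $c_t=1$, we draw $i_t\sim p_t$ and query it to obtain $X_t$. We set

$$
y_t=Up_t+\frac{c_t}{\rho}(X_t-U_{i_t}),\tag{3}
$$

where the second term is zero if $c_t=0$. After a query, $X_t$ replaces column $i_t$ of $U$.

### 4.3 Overall Algorithm

For $0<\ell<L$, put $f_\ell(x)=\max_y\{f(y)-\frac\ell2\|x-y\|^2\}$, and put $f_L=f$ when $L$ is finite. By the standard properties of the Moreau envelope, $f_\ell$ is concave, $G$-Lipschitz and $\ell$-smooth, and

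$$
f\le f_\ell\le f+G^2/(2\ell).\tag{4}
$$

**Algorithm 1 (optimization with reusable batches).**

1. Set $\ell=\min\{L,G\sqrt N/\tau\}$ and $F=f_\ell$.
2. Query each arm once, obtaining pilot observations $X^0_k$. Set
$$
B=2\max_k\|X_k^0\|+4\sigma\sqrt{\ln T},\qquad M=N\left\lceil2+\frac{B^2}{\min\{\tau,\sigma_1,\dots,\sigma_K\}^2}\right\rceil,\qquad\lambda=\frac{5GM}{\sqrt N}.
$$
3. Draw $c_1,\dots,c_M$ independently. Redraw the whole sequence until $\sum_tc_t\le2N$.
4. Query each arm once more to fill $U$. Set $S_0=0\in\mathbb R^K$ and $z_0=0\in\mathbb R^d$.
5. For $t=1,\dots,M$:
   - Set $\theta_t=\nabla F(z_{t-1})$ and $p_t=\arg\max_{p\in\bar S}\{\langle S_{t-1},p\rangle+2\lambda\sum_k\sigma_k\sqrt{p_k}\}$.
   - Collect the next batch of every arm that has no current batch. Draw $g_t$ by (2), update the loads, and retire batches as required.
   - Compute $y_t$ by (3) and update $U$.
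   - Set $S_t=S_{t-1}+\frac tMg_t$ and $z_t=z_{t-1}+\frac2{t+1}(y_t-z_{t-1})$.
6. Return $\bar p=\frac2{M(M+1)}\sum_ttp_t$.

The number of internal steps grows quadratically with the ratio of signal to noise. The query budget and the error bound do not depend on this ratio.

## 5 Theoretical Analysis

A random vector $\xi$ is *$s$-sub-Gaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$.

**Assumption 1.** The following hold with known positive constants.

- The objective $f:\mathbb R^d\to\mathbb R$ is concave and $G$-Lipschitz, and its gradient is $L$-Lipschitz. The value $L=\infty$ means that no differentiability is required.
- The noise $X-\mu_k$ of arm $k$ is $\sigma_k$-sub-Gaussian, and $\mathbb E\|X-\mu_k\|^2\le\tau^2$.

The metrics may be correlated, and $\mu$ is unrestricted. The choice $\tau^2=d\sigma^2$ is always valid.

### 5.1 Convergence Analysis

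Define

$$
\mathcal R=G\sqrt{\frac{\sum_k\sigma_k^2}{T}}+\min\left\{\frac{G\tau}{\sqrt T},\ \frac{L\tau^2}{T}\right\}.
$$

**Theorem 1 (Convergence of Algorithm 1).** *Under Assumption 1, for every $T\ge8K$, Algorithm 1 makes at most $T$ queries and satisfies*

$$
\mathbb E\operatorname{gap}(\bar p)\le C\,\mathcal R .
$$

**Theorem 2 (Matching lower bound).** *Fix $K\ge2$, $d,T\ge1$, and constants as in Assumption 1 with $\sigma\le\tau\le\sigma\sqrt d$. There are an objective and Gaussian noise distributions satisfying Assumption 1 with the following property. For every algorithm, some $\mu$ with $\max_k\|\mu_k\|\le\sqrt{(V+\tau^2)/T}$ gives*

$$
\mathbb E\operatorname{gap}(\bar p)\ge c\,\mathcal R .
$$

Taking $\sigma_k=\sigma$ and $\tau^2=d\sigma^2$ gives the rate in the abstract. For a smooth objective, the dimension then stops affecting the rate once $T\ge L^2\sigma^2d^2/(G^2K)$.

The condition $T\ge8K$ is necessary up to its constant. If $T<K$, some arm goes unqueried with positive probability, and its mean can be arbitrarily good or bad. The worst-case gap is then infinite.

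### 5.2 Regret Analysis

Suppose now that query $r$ is drawn from an announced mixture $P_r$, and let $\operatorname{Reg}_T=\sum_{r=1}^T\mathbb E\operatorname{gap}(P_r)$. This is the first regret in [1, Theorem 2] when the means do not change over time. We treat only that case.

**Theorem 3 (Regret).** *Suppose Assumption 1 holds, $T\ge2K$, and a bound $B\ge\max_k\|\mu_k\|$ is known. The algorithm of Appendix D satisfies*

$$
\operatorname{Reg}_T\le4GBK+C\ln\left(T+d+\frac B\sigma\right)\left(G\sigma\sqrt{KT}+\min\{G\sigma\sqrt{dT},\,L\sigma^2d\}\right).
$$

*If $B\ge\sigma\sqrt{(K+d)/T}$, this is optimal up to the logarithmic factor over all instances with $\sigma$-sub-Gaussian noise and these constants $G,L,B$.*

## 6 Conclusion

The query cost of learning the best probabilistic parameter is the sum of a cost for comparing arms and a cost for evaluating the objective. Smoothness reduces the second cost, and the size of the mean rewards affects neither. Our results are theoretical, hold in expectation, and assume known bounds on the noise. Adapting to unknown noise levels and reducing the number of internal steps are left open.

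## References

[1] W. Ding, H. Tang, J. Feng, et al. PASTO: Strategic parameter optimization in recommendation systems – probabilistic is better than deterministic. arXiv:2108.09076, 2021.

[2] S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. EC, 2014.

[3] Q. Berthet and V. Perchet. Fast rates for bandit optimization with upper-confidence Frank-Wolfe. NeurIPS, 2017.

[4] V. Do, E. Dohmatob, M. Pirotta, A. Lazaric and N. Usunier. Contextual bandits with concave rewards, and an application to fair ranking. ICLR, 2023.

[5] N. Immorlica, K. Sankararaman, R. Schapire and A. Slivkins. Adversarial bandits with knapsacks. FOCS, 2019.

[6] R. Zhou and C. Tian. Approximate top-$m$ arm identification with heterogeneous reward variances. AISTATS, 2022.

[7] V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767, 2018.

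[8] G. Blanchard, A. Carpentier and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. arXiv:1702.03760, 2017.

[9] A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.

[10] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. The reusable holdout: Preserving validity in adaptive data analysis. Science, 2015.

[11] D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. arXiv:1511.05219, 2015.

[12] V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. COLT, 2018.

[13] Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

[14] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[15] J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

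[16] A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Technical Lemmas

The first lemma concerns any $M$-step procedure that holds a hidden vector $H=a+\zeta$. Here $a$ is deterministic, and $\zeta$ is $s$-sub-Gaussian and independent of all other inputs and coins.

Let $\mathcal H_t$ be the history through step $t$, excluding $\zeta$ and the internal randomness of $\mathsf R$. At step $t$, the procedure chooses $\mathcal H_{t-1}$-measurable quantities $I_t\in\{0,1\}$, $\theta_t$ and $A_t$, with $\|\theta_t\|\le G$ and $|\langle\theta_t,a\rangle|\le A_t/2$. If $I_t=1$, it receives $\mathsf R(\langle\theta_t,H\rangle,A_t)$. It has no other access to $H$. Let $O$ be the event that some $I_t$ equals 1.

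**Lemma 4 (Reuse).** *Suppose $\sum_tI_tG^2s^2/A_t^2\le3/32$ on every path. Let $\omega_t\in[0,I_t]$ be $\mathcal H_{t-1}$-measurable weights with $\sum_t\omega_t\le1$. Put*

$$
Y_t=\frac{\langle\theta_t,\zeta\rangle}{Gs},\qquad Z=\sum_t\omega_tY_t^2 .
$$

*Then $\mathbb E[\mathbf 1_Oe^{Z/16}]\le2^{1/4}\,\mathbb P(O)$ and $\mathbb EZ\le4\,\mathbb P(O)$.*

*Proof.* Let $\mathbb Q$ be the joint law of $\zeta$ and the history when the readings use $a$ in place of $H$. Under $\mathbb Q$, the vector $\zeta$ is independent of $\mathcal H_M$. The two experiments agree before the first reading, so $\mathbb Q(O)=\mathbb P(O)$.

Let $u_t$ be $\langle\theta_t,H\rangle/A_t$ clipped to $[-1,1]$, and let $v_t=\langle\theta_t,a\rangle/A_t$. Then $|v_t|\le1/2$ and $|u_t-v_t|\le|\langle\theta_t,\zeta\rangle|/A_t$. If $\kappa_j\in\{\pm1\}$ is the sign received at step $j$, the likelihood ratio through step $t$ is

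$$
J_t=\prod_{j\le t:\,I_j=1}\frac{1+\kappa_ju_j}{1+\kappa_jv_j}.
$$

Given $\zeta$ and $\mathcal H_{t-1}$, the factor at step $t$ has $\mathbb Q$-second moment $1+\chi_t$, where

$$
\chi_t=I_t\frac{(u_t-v_t)^2}{1-v_t^2}\le\frac18\omega'_tY_t^2,\qquad\omega_t'=\frac{32}{3}\frac{I_tG^2s^2}{A_t^2}.
$$

Thus $J_t^2\exp(-\sum_{j\le t}\chi_j)$ is a nonnegative $\mathbb Q$-supermartingale. It equals 1 before the first reading. Splitting $O$ according to the time of that reading gives

$$
\mathbb E_{\mathbb Q}\big[\mathbf 1_OJ_M^2e^{-\sum_t\chi_t}\big]\le\mathbb Q(O).
$$

By Cauchy–Schwarz,

$$
\mathbb E[\mathbf 1_Oe^{Z/16}]=\mathbb E_{\mathbb Q}[\mathbf 1_OJ_Me^{Z/16}]\le\mathbb Q(O)^{1/2}\left(\mathbb E_{\mathbb Q}\Big[\mathbf 1_O\exp\Big(\sum_t\frac{\omega_t+\omega'_t}{2}\cdot\frac{Y_t^2}{4}\Big)\Big]\right)^{1/2}.
$$

Under $\mathbb Q$ and given $\mathcal H_M$, each $Y_t$ is 1-sub-Gaussian. For such a variable $Y$ and an independent standard normal $\gamma$,

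$$
\mathbb Ee^{Y^2/4}=\mathbb Ee^{\gamma Y/\sqrt2}\le\mathbb Ee^{\gamma^2/4}=\sqrt2 .
$$

The weights $(\omega_t+\omega_t')/2$ are $\mathcal H_M$-measurable and sum to at most 1. Jensen's inequality therefore bounds the expectation in parentheses by $\sqrt2\,\mathbb Q(O)$. This proves the first claim. Since $Z=0$ outside $O$ and $x\le e^x-1$, we also get $\mathbb EZ\le16(2^{1/4}-1)\mathbb P(O)\le4\mathbb P(O)$. ∎

In the next two lemmas we condition on the pilot observations and assume $B\ge\max_k\|\mu_k\|$. We also omit the redrawing in step 3, so the coins $c_t$ are independent and can be revealed one at a time. Appendix B removes these conventions. Write $\varepsilon=G\sqrt{V/N}$, and note that $N\ge K$ and $M\ge4$.

**Lemma 5 (Learning the mixture).** *On every path, the batches contain at most $4N$ observations in total. For every fixed $p^*\in\bar S$,*

$$
\mathbb E\sum_{t=1}^Mt\,\langle\theta_t,\mu(p^*-p_t)\rangle\le29M^2\varepsilon .
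$$

*Proof.* **Number of observations.** The loads of all batches sum to 1, so the retired batches have total size at most $N$. By doubling, an unretired batch of arm $k$ has size $n_k$ plus the total size of that arm's retired batches. The total is therefore at most $2N+\sum_kn_k\le3N+K\le4N$.

**Regret against the signs.** Let

$$
\Phi(S)=\max_{p\in\bar S}\Big\{\langle S,p\rangle+2\lambda\sum_k\sigma_k\sqrt{p_k}\Big\}.
$$

The maximizer $p$ has positive coordinates. Hence, for some $\nu\in\mathbb R$,

$$
S_k=\nu-\frac{\lambda\sigma_k}{\sqrt{p_k}},\qquad\Phi(S)=\nu+\lambda\sum_k\sigma_k\sqrt{p_k}.
$$

Take an increment $\delta_k=x_k\lambda\sigma_k/\sqrt{p_k}$ with $|x_k|\le1/2$. Maximizing each coordinate over $[0,\infty)$ gives

$$
\Phi(S+\delta)\le\nu+\lambda\sum_k\sigma_k\max_{q\ge0}\Big\{2\sqrt q-\frac{(1-x_k)q}{\sqrt{p_k}}\Big\}=\nu+\lambda\sum_k\frac{\sigma_k\sqrt{p_k}}{1-x_k}.
$$

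Since $(1-x)^{-1}\le1+x+2x^2$ for $x\le1/2$, and $\sum_k\sigma_k\sqrt{p_k}\le\sqrt V$,

$$
\Phi(S+\delta)\le\Phi(S)+\langle\delta,p\rangle+2\lambda\sqrt V\max_kx_k^2 .
$$

For $S=S_{t-1}$ and $\delta=(t/M)g_t$, equation (2) gives $|x_k|\le M^{-1/2}\le1/2$. Sum over $t$, and use $\Phi(0)\le2\lambda\sqrt V$ and $\Phi(S_M)\ge\langle S_M,p^*\rangle$. On every path,

$$
\sum_t\frac tM\langle g_t,p^*-p_t\rangle\le4\lambda\sqrt V=20M\varepsilon .\tag{5}
$$

**Bias from reuse.** Regard all batches as drawn in advance. Put $r_{t,k}=|\langle\theta_t,H_{t,k}-\mu_k\rangle|$. The choice of $M$ ensures $|\langle\theta_t,\mu_k\rangle|\le GB\le A_{t,k}/2$. Given the batches and the past, the mean of $g_{t,k}$ is therefore within $r_{t,k}$ of $\langle\theta_t,\mu_k\rangle$.

Fix the batch of arm $k$ with size $n=2^jn_k$, and let $I_t$ indicate its use at step $t$. Its noise is $s$-sub-Gaussian with $s^2=\sigma_k^2/n$, so $G^2s^2\le2^{-j}\varepsilon^2$. Its final load is at most $n/N+1/M\le2n/N$. Consequently,

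$$
\sum_t\frac{I_tG^2s^2}{A_{t,k}^2}=\frac N{25n}\sum_t\frac{I_tp_{t,k}}M\le\frac2{25}\le\frac3{32}.
$$

Apply Lemma 4 with $\omega_t=I_t/M$, and again with $\omega_t=I_tNp_{t,k}/(2nM)$. This gives

$$
\mathbb E\frac1M\sum_tI_tr_{t,k}^2\le4\cdot2^{-j}\varepsilon^2,\qquad\mathbb E\frac1M\sum_tI_tp_{t,k}r_{t,k}^2\le\frac{8\varepsilon^2}N\,n\,\mathbb P(O).
$$

Sum the first inequality over $j$ and the second over all batches. The sum of $n\mathbb P(O)$ is the expected number of batch observations, which is at most $4N$. We obtain

$$
\mathbb E\frac1M\sum_{t,k}p_k^*r_{t,k}^2\le8\varepsilon^2,\qquad\mathbb E\frac1M\sum_{t,k}p_{t,k}r_{t,k}^2\le32\varepsilon^2 .
$$

By Cauchy–Schwarz, replacing $g_t$ by $\mu^\top\theta_t$ changes the expectation of the left side of (5) by at most $(\sqrt8+\sqrt{32})M\varepsilon\le9M\varepsilon$. Multiplying by $M$ finishes the proof. ∎

**Lemma 6 (Tracking the metrics).** *The vectors $e_t=y_t-\mu p_t$ are martingale differences, and*

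$$
\mathcal E:=\sum_t\mathbb E\|e_t\|^2\le\frac{3M^2\tau^2}N .
$$

*Proof.* Let $\mathbb E_t$ denote expectation given the batches and everything before step $t$. Equation (3) gives $\mathbb E_ty_t=\mu p_t$. With $U$ denoting the table before its update,

$$
\mathbb E_t\|e_t\|^2\le\mathbb E_t\|y_t-Up_t\|^2=\rho^{-2}\,\mathbb E_t\big[c_t\|X_t-\mu_{i_t}\|^2+c_t\|U_{i_t}-\mu_{i_t}\|^2\big].
$$

The first terms in the brackets have total expectation at most $N\tau^2$. Each table observation appears in the second terms at most once, because it is then overwritten. Those terms have total expectation at most $(K+N)\tau^2$. The claim follows from $K\le N$ and $\rho=N/M$. ∎

## Appendix B. Proof of Theorem 1

The algorithm makes at most $2K+4N+2N\le T$ queries. We first bound its error under the conventions of Lemmas 5 and 6.

**The tracked point.** Let $p^*$ maximize $F(\mu p)$, and put

$$
x^*=\mu p^*,\qquad\Delta_t=F(x^*)-F(z_t),\qquad W_t=\frac{t(t+1)}2,\qquad\alpha_t=\frac2{t+1}.
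$$

Smoothness and concavity give

$$
\Delta_t\le(1-\alpha_t)\Delta_{t-1}+\alpha_t\langle\theta_t,x^*-y_t\rangle+\frac{\ell\alpha_t^2}2\|y_t-z_{t-1}\|^2 .
$$

Multiply by $W_t$, sum, and take expectations. Since $\mathbb E_ty_t=\mu p_t$, Lemma 5 yields

$$
W_M\,\mathbb E\Delta_M\le29M^2\varepsilon+\ell\sum_t\mathbb E\|y_t-z_{t-1}\|^2 .\tag{6}
$$

We have $z_t=\mu\bar p_t+\bar e_t$, where $\bar p_t=W_t^{-1}\sum_{j\le t}jp_j$ and $\bar e_t=W_t^{-1}\sum_{j\le t}je_j$. Both are taken to be zero at $t=0$. Orthogonality of martingale differences gives $\mathbb E\|\bar e_t\|^2\le4\mathcal E/(t+1)^2$. Also,

$$
\mathbb E\|y_t-z_{t-1}\|^2=\mathbb E\|e_t\|^2+\mathbb E\|\mu p_t-z_{t-1}\|^2\le\mathbb E\|e_t\|^2+8B^2+2\mathbb E\|\bar e_{t-1}\|^2 .
$$

Since $B^2\le M\tau^2/N$, the sum in (6) is at most $9\mathcal E+8MB^2\le35M^2\tau^2/N$. Therefore

$$
\mathbb E\Delta_M\le58\varepsilon+\frac{70\ell\tau^2}N,\qquad\mathbb E\|\bar e_M\|^2\le\frac{12\tau^2}N .\tag{7}
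$$

**The returned mixture.** Put $\theta^*=\nabla F(x^*)$ and

$$
\phi(x)=F(x^*)+\langle\theta^*,x-x^*\rangle-F(x).
$$

This function is nonnegative and $\ell$-smooth on $\mathbb R^d$, so $\|\nabla\phi\|^2\le2\ell\phi$. Hence, for all $z$ and $e$,

$$
\phi(z-e)\le\phi(z)+\|\nabla\phi(z)\|\|e\|+\frac\ell2\|e\|^2\le2\phi(z)+\ell\|e\|^2 .
$$

Optimality of $p^*$ gives $a:=\mathbb E\langle\theta^*,x^*-\mu\bar p\rangle\ge0$. Since $\mathbb E\bar e_M=0$, we have $\mathbb E\Delta_M=\mathbb E\phi(z_M)+a$. By (7),

$$
F(x^*)-\mathbb EF(\mu\bar p)=\mathbb E\phi(z_M-\bar e_M)+a\le2\mathbb E\Delta_M+\ell\,\mathbb E\|\bar e_M\|^2\le116\varepsilon+\frac{152\ell\tau^2}N .
$$

**Removing the conventions.** Step 3 conditions on the event $\sum_tc_t\le2N$, which has probability at least $1/2$ by Markov's inequality. The quantity $F(x^*)-F(\mu\bar p)$ is nonnegative, so this conditioning at most doubles its expectation.

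If $\ell<L$, then by (4) returning from $F$ to $f$ costs at most $G^2/(2\ell)=\ell\tau^2/(2N)$. Otherwise it costs nothing.

Finally, let $b=\max_k\|\mu_k\|$, attained at arm $k$. The event $B<b$ requires both $b>4\sigma\sqrt{\ln T}$ and $\|X^0_k\|<b/2$. The latter implies $\langle X_k^0-\mu_k,\mu_k/b\rangle<-b/2$, which has probability at most $e^{-b^2/(8\sigma^2)}$. The gap never exceeds $2Gb$, and $be^{-b^2/(8\sigma^2)}$ decreases for $b\ge2\sigma$. Since $T\ge16$, this event contributes at most $8G\sigma\sqrt{\ln T}/T^2\le\varepsilon$.

Combining these bounds,

$$
\mathbb E\operatorname{gap}(\bar p)\le233\,G\sqrt{\frac VN}+305\min\left\{\frac{G\tau}{\sqrt N},\frac{L\tau^2}N\right\}.
$$

The theorem follows from $N\ge T/16$. ∎

## Appendix C. Proof of Theorem 2

Let $h=\lfloor\tau^2/\sigma^2\rfloor-1$, so that $0\le h\le d-1$. Give arm $k$ independent $\mathcal N(0,\sigma_k^2)$ noise in the first $h+1$ coordinates and no noise in the others. This satisfies Assumption 1. It suffices to prove a lower bound for each term of $\mathcal R$ and use the larger one.

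**The cost of the arms.** Take $f(x)=Gx_1$. Let $\mathbb P_0$ be the law of the experiment when $\mu=0$, and let $T_k$ count the queries to arm $k$. Some arm $k$ satisfies $\mathbb E_0T_k\le T\sigma_k^2/V$.

Let $\mathbb P_\pm$ be the laws when the first coordinate of $\mu_k$ is changed to $\pm a$, where $a=\frac12\sqrt{V/T}$. The chain rule gives

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)=\frac{a^2\,\mathbb E_0T_k}{2\sigma_k^2}\le\frac18 .
$$

By Pinsker's inequality and the triangle inequality, $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$. The two gaps are $Ga(1-\bar p_k)$ and $Ga\bar p_k$, so their expectations sum to at least $Ga/2$. One of them is at least $\frac18G\sqrt{V/T}$.

If $h$ is below a universal constant, then $\tau\le C\sigma\le C\sqrt V$ and the proof is complete. We now assume that $h$ is large.

**Two indistinguishable families.** Let $n=\lceil e^{h/100}\rceil$ and $s^2=h/200$. Draw $a_1,\dots,a_n,b_1,\dots,b_n$ independently and uniformly from $\{\pm h^{-1/2}\}^h$. By Hoeffding's inequality, with probability at least $1-n^2e^{-h/32}$,

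$$
\langle a_i,b_j\rangle\le1/4\quad\text{for all }i,j.\tag{8}
$$

Let $J_v$ be the density of $\mathcal N(sv,I_h)$ with respect to $\mathcal N(0,I_h)$. For a unit vector $v$, its squared norm in $L^2(\mathcal N(0,I_h))$ is $e^{s^2}$. The functions $J_{a_i}-J_{b_i}$ are independent and centered, and $J_v\ge0$. Thus

$$
\mathbb E\Big\|\frac1n\sum_i(J_{a_i}-J_{b_i})\Big\|_{L^2}^2\le\frac{2e^{s^2}}n\le2e^{-h/200}.
$$

Both this bound and $n^2e^{-h/32}$ tend to zero. For large $h$ we can therefore fix the vectors so that (8) holds and

$$
\mathrm{TV}\Big(\frac1n\sum_i\mathcal N(sa_i,I_h),\ \frac1n\sum_i\mathcal N(sb_i,I_h)\Big)\le\frac12 .\tag{9}
$$

**The cost of the metrics.** Relabel the arms so that $\sigma_1=\sigma$. Put

$$
r=\frac{\sigma s}{\sqrt T},\qquad\ell=\min\Big\{L,\frac G{2r}\Big\},\qquad\mathcal C=\operatorname{conv}\{0,ra_1,\dots,ra_n\}.
$$

Let $\psi(u)=u^2/2$ for $0\le u\le r$, and $\psi(u)=ru-r^2/2$ for $u>r$. Define

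$$
f(x)=\frac{\ell r}{32}x_1-\ell\,\psi\big(\operatorname{dist}((x_2,\dots,x_{h+1}),\mathcal C)\big).
$$

Like the objectives in [1], this is a primary metric minus a guardrail penalty. The function $\psi(\operatorname{dist}(\cdot,\mathcal C))$ is the Moreau envelope of $r\operatorname{dist}(\cdot,\mathcal C)$, so it is convex, $r$-Lipschitz and 1-smooth. Hence $f$ satisfies Assumption 1.

Set $\mu_1=r(1,v,0,\dots,0)$ and $\mu_k=0$ for $k>1$. The objective value depends only on $u=p_1$, and it is zero at $u=0$.

- If $v=a_i$, the value is $\ell r^2u/32$. Every $u<1/2$ has gap at least $\ell r^2/64$.
- If $v=b_j$ and $u\ge1/2$, then (8) gives $\operatorname{dist}(urv,\mathcal C)\ge r(u-1/4)\ge ru/2$. The value is at most $\ell r^2(u/32-u^2/8)\le-\ell r^2/64$, so the gap is again at least $\ell r^2/64$.

Give the algorithm $T$ observations of arm 1 for free. Their average in coordinates $2,\dots,h+1$ is sufficient for $v$. After multiplication by $\sqrt T/\sigma$, it has law $\mathcal N(sv,I_h)$. By (9), the test $\bar p_1\ge1/2$ errs with probability at least $1/4$ when $v$ is uniform over the $2n$ vectors. Some $v$ therefore has expected gap at least

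$$
\frac{\ell r^2}{256}=\frac1{256}\min\Big\{Lr^2,\frac{Gr}2\Big\}.
$$

Since $\tau^2/(600T)\le r^2\le\tau^2/(200T)$, this proves the required bound, and the means have the stated size. ∎

Under an equal split, arm 1 receives only $T/K$ queries. Replacing $T$ by $T/K$ in the last construction, with $L=\infty$, proves the claim in Section 3.2.

## Appendix D. Proof of Theorem 3

**The algorithm.** In this appendix, set

$$
m=\Big\lceil32+d+K+\frac{B^2}{\sigma^2}\Big\rceil,\qquad M=mT,\qquad\Lambda=\ln M,\qquad D=40(d+K\Lambda),
$$

$$
\ell=\min\Big\{L,\frac G\sigma\sqrt{\frac T{D\Lambda}}\Big\},\qquad F=f_\ell,\qquad\beta=\frac{\ell D\sigma^2}2,\qquad\eta=\frac1{mG\sigma\sqrt{KT}}.
$$

Divide the observations of each arm into consecutive blocks of lengths $1,1,2,2,4,4,\dots$. For the latest completed pair of arm $k$, let $n_k$ be the common length, $U_k$ the first block average and $H_k$ the second. These quantities change over time, and we suppress their time index.

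Query every arm twice, and start from the uniform mixture. Before each remaining query, take $m$ internal steps of the form

$$
\theta_t=\nabla F(Up_t),\qquad A_{t,k}=4G\sigma\sqrt{M/n_k},\qquad b_{t,k}=8G\sigma\sqrt{\Lambda/n_k},
$$

$$
g_{t,k}=\mathsf R(\langle\theta_t,H_k\rangle,A_{t,k})+b_{t,k}-\frac{\beta p_{t,k}}{n_k},\qquad p_{t+1,k}\propto p_{t,k}e^{\eta g_{t,k}}.
$$

Then announce the average $P_r$ of these $m$ mixtures and query an arm drawn from it.

The parameter choices give $GB\le A_{t,k}/2$, $b_{t,k}\le A_{t,k}$ and $\beta\le4G\sigma\sqrt M$. It follows that $|g_{t,k}|\le2A_{t,k}$ and $\eta|g_{t,k}|\le8/\sqrt{mK}\le1$.

**Two concentration events.** Regard each arm's observations as drawn in advance. Every hidden block satisfies the hypothesis of Lemma 4, with the sum there at most $1/16$. Put all the weight on a single step and apply Markov's inequality. A union bound over at most $M$ steps and $KT\le M$ blocks shows that

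$$
|\langle\theta_t,H_k-\mu_k\rangle|\le b_{t,k}\quad\text{for all }t,k,\tag{10}
$$

except with probability $2M^2e^{-4\Lambda}\le1/M$.

For fixed block lengths $(n_k)$, let $\Xi$ be the matrix with columns $\sqrt{n_k}(U_k-\mu_k)$. For unit vectors $u,v$, the variable $u^\top\Xi v$ is $\sigma$-sub-Gaussian. The two unit spheres have $1/4$-nets of sizes at most $9^d$ and $9^K$, and $\|\Xi\|_{\rm op}$ is at most twice the maximum over these nets [17, Chapter 4]. There are at most $T^K$ choices of $(n_k)$. Hence, except with probability $T^K9^{d+K}e^{-D/8}\le1/M$,

$$
\|(U-\mu)p_t\|^2\le D\sigma^2\sum_k\frac{p_{t,k}^2}{n_k}\quad\text{for all }t.\tag{11}
$$

**One step.** Let $p^*$ maximize $F(\mu p)$, and let $\bar g_t$ be the mean of $g_t$ over the fresh signs. Concavity and smoothness at $Up_t$ give

$$
F(\mu p^*)-F(\mu p_t)\le\langle\theta_t,\mu(p^*-p_t)\rangle+\frac\ell2\|(U-\mu)p_t\|^2 .
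$$

On (11), the last term is at most $\beta\sum_kp_{t,k}^2/n_k$. The penalty in $g_t$ cancels this quantity. Using (10) as well, we get

$$
F(\mu p^*)-F(\mu p_t)\le\langle\bar g_t,p^*-p_t\rangle+2\langle b_t,p_t\rangle+\beta\sum_k\frac{p_k^*p_{t,k}}{n_k}.\tag{12}
$$

Outside the two events, (12) fails by at most $2GB+16G\sigma\sqrt M\le18G\sigma\sqrt M$.

**Summation.** An arm with $\nu\ge2$ earlier queries has $n_k>\nu/8$. The block lengths are constant within a round, and the queried arm is drawn from that round's average mixture. Therefore

$$
\mathbb E\frac1m\sum_t\frac{p_{t,k}}{n_k}\le8\Lambda\quad\text{for each }k,\qquad\mathbb E\frac1m\sum_{t,k}\frac{p_{t,k}}{\sqrt{n_k}}\le6\sqrt{KT}.\tag{13}
$$

Telescoping the logarithm of the total exponential weight, with $e^x\le1+x+x^2$ for $|x|\le1$, gives

$$
\sum_t\langle g_t,p^*-p_t\rangle\le\frac{\ln K}\eta+\eta\sum_{t,k}p_{t,k}g_{t,k}^2 .
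$$

Since $g_{t,k}^2\le64G^2\sigma^2M/n_k$, (13) implies

$$
\mathbb E\frac1m\sum_t\langle\bar g_t,p^*-p_t\rangle\le513\,\Lambda G\sigma\sqrt{KT}.
$$

Now sum (12), divide by $m$, and use concavity within each round. The first $2K$ queries cost at most $4GBK$. The exceptional events cost at most $36G\sigma\sqrt T$. By (4), smoothing costs at most $\ell D\sigma^2\Lambda/2$. Together with (13), these bounds give

$$
\operatorname{Reg}_T\le4GBK+C\Lambda\big(G\sigma\sqrt{KT}+\ell\sigma^2d+\ell\sigma^2K\Lambda\big).
$$

The definition of $\ell$ gives $\ell\sigma^2d\le\min\{L\sigma^2d,G\sigma\sqrt{dT}\}$ and $\ell\sigma^2K\Lambda\le G\sigma\sqrt{KT}$. Also $\Lambda\le C\ln(T+d+B/\sigma)$. This proves the upper bound.

**Optimality.** By concavity, the mixture $T^{-1}\sum_rP_r$ has expected gap at most $\operatorname{Reg}_T/T$. Theorem 2, with $\sigma_k=\sigma$ and $\tau^2=d\sigma^2$, therefore gives the lower bound

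$$
c\big(G\sigma\sqrt{KT}+\min\{G\sigma\sqrt{dT},L\sigma^2d\}\big).
$$

For the remaining term, take $f(x)=Gx_1$ and no noise. Give one uniformly random arm the mean $(B,0,\dots,0)$, and give the others mean zero. In expectation, every algorithm makes at least $(K-1)/2$ queries to the other arms, so its regret is at least $GB(K-1)/2$. The larger of the two lower bounds is at least half their sum. ∎
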